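# Conformal martingales and the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeability can be tested on-line by turning the examples into conformal p-values and betting against their uniformity. This paper asks how quickly such a test can notice a change of distribution when both the nonconformity measure and the betting functions are chosen optimally. We show that, shortly after a change preceded by $n$ examples, the p-values are no more informative than a histogram with about $n$ cells chosen in advance. Conversely, histograms with slightly fewer cells can be imitated.

This limits the whole method in high dimension. If an unknown one of $d$ fair binary features acquires bias $\delta$, and $\log n\ll d=n^{o(1)}$, the optimal delay of conformal martingales is $(1+o(1))\,d/\delta^2$. A simple exchangeability martingale that is not conformal has delay $O(\log(dn)/\delta^2)$. When the feature means are unknown, conformal martingales need a delay of order $\sqrt d$, up to a logarithmic factor, however early the change occurs.

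## 1 Introduction

Most guarantees in machine learning assume that the data are exchangeable, so it is useful to monitor this assumption as the examples arrive. The standard method has two steps. A nonconformity measure converts each example into a p-value, and a martingale then bets on the p-values.

Fedorova, Gammerman, Nouretdinov and Vovk (2012) motivated this method by the failure of traditional tests on high dimensional data. They made the second step adaptive: their plug-in martingale learns its betting function from the past p-values. The dimension is left to the first step, which may use any learning algorithm. It is natural to hope that a good enough algorithm, followed by good enough betting, detects a change about as fast as any valid test.

We show that this hope is false, already for a change in the mean of a single feature. The nonconformity measure sees all the examples but not their order. The betting functions see the order, but receive only a rank from each example. Neither step can quickly find out what has changed, and we compute the resulting loss.

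### 1.1 Related work

Conformal martingales were introduced by Vovk, Nouretdinov and Gammerman (2003). Fedorova et al. (2012) and Vovk (2024) optimise the betting for a given nonconformity measure. Vovk (2021) asks whether conformal martingales can do whatever other tests can, and gives a positive answer, on a crude scale, for binary examples and a finite horizon.

For change detection, efficiency results are given by Vovk, Nouretdinov and Gammerman (2024) and by Bhattacharyya and Ramdas (2026). The latter use scores learned from earlier ranks, and asymptotically attain the optimal delay $\log n/D(Q\|P)$ for each pair of pre-change and post-change distributions $P,Q$ with positive finite divergence. We ask instead for guarantees that are uniform over a growing family of changes.

Szabadváry (2026a, 2026b) describes changes that a fixed score function cannot see, and suggests that measures retrained on the incoming data may be more robust. Our lower bounds cover all such measures. They do not cover scores that also use the order of the examples or their earlier ranks.

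Testing from explicitly compressed examples is well studied; see Acharya, Canonne and Tyagi (2020). Our main example is the hide-and-seek problem of Shamir (2014). Those results do not apply directly, because a conformal p-value depends on all the examples seen so far. Reducing conformal testing to compression is our main contribution. Borrowed proof techniques are credited where they are used.

### 1.2 This paper

Section 2 contains the definitions. Section 3 bounds the growth rate of all conformal martingales on a general example space and derives upper and lower bounds on their delay. Section 4 treats high dimensional data and constructs a martingale that avoids the lower bounds. Section 5 concludes.

## 2 Exchangeability martingales

Logarithms are natural. We write $H$, $I$, $D$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation distance. We use the chain rules, the data processing inequality, Pinsker's inequality $2\,\mathrm{TV}^2\le D$, and the inequality $\int(\sqrt r-\sqrt{r'})^2\le D(r\|r')$ for densities. We also use
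$$\sum_i I(X_i;Y)\le I(X_1,\dots,X_k;Y)\quad\text{for independent }X_1,\dots,X_k.\tag{1}$$

### 2.1 Martingales for testing

The examples $z_1,z_2,\dots$ take values in a standard Borel space $\mathbf Z$. An *exchangeability martingale* is a non-negative process with $S_0=1$ such that
$$\mathbf E(S_{t+1}\mid S_0,\dots,S_t)=S_t$$
under every exchangeable distribution. Here $S_t$ is computed from $z_1,\dots,z_t$ and auxiliary random numbers.

Fix a threshold $C\ge2$, and let $\tau=\inf\{t:S_t\ge C\}$ be the time of the alarm. By Ville's inequality, exchangeable data raise an alarm with probability at most $1/C$.

### 2.2 Conformal p-values

Let $\Sigma_t$ be the multiset of the first $t$ examples. A *nonconformity measure* is an arbitrary measurable real-valued function $A$ of an example and a multiset. At time $t$ it gives the scores $\alpha_i=A(z_i,\Sigma_t)$, $i\le t$, and the p-value
$$p_t=\frac{\#\{i:\alpha_i>\alpha_t\}+\theta_t\,\#\{i:\alpha_i=\alpha_t\}}{t}.$$
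The $\theta_t$ are uniform on $[0,1]$ and independent of each other and of the data. For exchangeable data the p-values are independent and uniform on $[0,1]$ (Vovk et al., 2003, Theorem 1).

A *conformal martingale* is a process
$$S_t=\prod_{i=1}^t f_i(p_i),$$
where each *betting function* $f_i$ is a probability density on $[0,1]$ that may depend on $p_1,\dots,p_{i-1}$. Power martingales, plug-in martingales and all Bayesian mixtures of them are of this form.

Call $K_t=\lceil tp_t\rceil$ the *rank* of $z_t$. Given the data, $tp_t$ is uniform on an interval with integer endpoints. So the numbers $K_t-tp_t$ are i.i.d. uniform, and are independent of the data and the ranks. Divergences and distances between laws of p-values can therefore be computed from the ranks. The definition gives two further properties.

- **(R1)** The ranks $K_t,K_{t+1},\dots$ depend on $z_1,\dots,z_{t-1}$ only through $\Sigma_{t-1}$.
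- **(R2)** If $z_1,\dots,z_t$ are i.i.d., then $K_t$ is uniform on $\{1,\dots,t\}$ and independent of $\Sigma_t$.

### 2.3 Changes of distribution

Under $\mathbf P_{\nu,Q}$ the examples are independent, the first $\nu$ have distribution $P$, and the rest have distribution $Q$. The *power at delay $m$* is
$$\mathbf P_{\nu,Q}(\tau\le\nu+m\mid\tau>\nu).$$
We always write $N=\nu+m$.

By (R1) and (R2), each $K_t$ with $t\le\nu$ is uniform and independent of all later ranks. Hence $p_1,\dots,p_\nu$ are i.i.d. uniform and independent of the later p-values.

## 3 Martingales based on conformal p-values

### 3.1 Assumptions

Fix $P$ and a finite family $\mathcal Q$ of possible post-change distributions. Assume that the densities $\ell_Q=dQ/dP$ exist and satisfy
$$\int\ell_Q^2\,dP\le B,\qquad Q\in\mathcal Q.$$
The martingale may be designed with full knowledge of $P$ and $\mathcal Q$.

A *partition into $M$ cells* is a measurable map $c:\mathbf Z\to\{1,\dots,M\}$. It retains the divergence
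$$D_c(Q)=D(Q\circ c^{-1}\,\|\,P\circ c^{-1})\le D(Q\|P)\le\log B.$$
For a probability distribution $\pi$ on $\mathcal Q$ put
$$\Gamma_\pi(M)=\sup_c\sum_Q\pi(Q)D_c(Q),\qquad \Gamma(M)=\inf_\pi\Gamma_\pi(M).$$
Intuitively, $\Gamma(M)$ is the evidence per example that a histogram with $M$ cells can guarantee if its cells are chosen, possibly at random, before $Q$ is known.

### 3.2 Growth rate of conformal martingales

Let $G(Q)$ be the divergence of the law of $(p_{\nu+1},\dots,p_N)$ under $\mathbf P_{\nu,Q}$ from the uniform law.

**Theorem 1.** *Let $\nu\ge2$ and $1\le m\le\nu^{1/3}$. For every nonconformity measure and every $\pi$,*
$$\frac1m\sum_Q\pi(Q)G(Q)\le\Gamma_\pi(N)+18\sqrt B\,(\log N)^{3/2}\Bigl(\frac m\nu\Bigr)^{1/4}.$$

The number $G(Q)$ is the largest expected logarithmic growth over the $m$ steps after the change, even for betting functions chosen with knowledge of $\nu$ and $Q$. So the theorem says that no way of training the nonconformity measure does noticeably better than the best fixed partition. The error term depends neither on $\mathbf Z$ nor on the size of $\mathcal Q$.

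The proof uses three lemmas. The first says that a few new examples are hard to see in a large multiset. This is not enough, since we assume no stability of $A$, and later p-values may reveal how an earlier one was encoded. The second lemma removes this dependence. It adapts the conditioning argument of Raghavendra and Tan (2012) and Brandão and Harrow (2013). The third is quoted from Alhejji and Smith (2020).

**Lemma 1.** *Consider the multiset of $\nu$ examples from $P$ and $k\le m$ examples from $Q\in\mathcal Q$, all independent. Its law is within total variation distance $\frac m2\sqrt{B/\nu}$ of the law of the multiset of $\nu+k$ independent examples from $P$.*

**Lemma 2.** *Let $z_1,\dots,z_t$ be i.i.d. Let $Y=(Y_1,\dots,Y_J)$ be finite-valued and conditionally independent of $(z_1,\dots,z_t,\theta_t)$ given $\Sigma_t$. Suppose that $I(\Sigma_t;Y)\le Jb$. Then there is $s\le J$ such that, with $\Omega=(Y_1,\dots,Y_{s-1})$,*
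$$I(z_t;\Omega,Y_s)+I(K_t;Y_s\mid z_t,\Omega)\le\frac{Jb}t+\frac{\log t}J.$$

**Lemma 3.** *Let $(K,W)$ and $(K',W')$ be finite-valued, with $K,K'\in\{1,\dots,t\}$. If their laws are within total variation distance $\varepsilon\le1-1/t$, then*
$$|H(K\mid W)-H(K'\mid W')|\le\varepsilon\log(t-1)+h(\varepsilon),$$
*where $h$ is the binary entropy function.*

*Proof of Lemma 1.* For $k=1$ the first law has density $\frac1{\nu+1}\sum_{i\le\nu+1}\ell_Q(z_i)$ with respect to the second. This density has variance at most $B/\nu$, so the distance is at most $\frac12\sqrt{B/\nu}$. In general, replace the $k$ examples one at a time. Adding further independent examples to both multisets cannot increase the distance. ∎

*Proof of Lemma 2.* By symmetry $I(z_i;Y)$ is the same for all $i\le t$. So (1) gives
$$t\,I(z_t;Y)\le I(z_1,\dots,z_t;Y)=I(\Sigma_t;Y)\le Jb.$$
This bounds the first term for every $s$. The second terms, summed over $s$, equal $I(K_t;Y\mid z_t)\le\log t$. One of them is therefore at most $(\log t)/J$. ∎

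*Proof of Theorem 1.* Draw $Q$ from $\pi$ and the data from $\mathbf P_{\nu,Q}$. The chain rule, applied backwards in time, gives
$$\sum_Q\pi(Q)G(Q)=\sum_{t=\nu+1}^N\bigl(\log t-H(K_t\mid Q,K_{t+1},\dots,K_N)\bigr).\tag{2}$$
Fix $t$, and write $z=z_t$, $K=K_t$ and $V=(K_{t+1},\dots,K_N)$. We approximate the law of $(Q,V,K)$ by a law in which $K$ comes from a random partition independent of $Q$ and $z$.

*Step 1: moving the change.* By (R1) and Lemma 1, drawing $z_{\nu+1},\dots,z_{t-1}$ from $P$ instead of $Q$ changes the law of $(Q,V,K)$ by at most $\frac m2\sqrt{B/\nu}$ in total variation. Call the new law $\mathbf L$.

*Step 2: decoupling.* On an auxiliary space draw $z_1,\dots,z_t$ independently from $P$, and define $z$ and $K$ as before. Let $J=\lceil\sqrt{\nu/m}\,\rceil$. Independently for each $i\le J$, draw $Q_i$ from $\pi$ and continue the same sequence up to time $N$, using fresh examples from $Q_i$ and fresh random numbers. Let $V_i$ be the ranks at times $t+1,\dots,N$ in the $i$th continuation, and put $Y_i=(Q_i,V_i)$.

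The $Q_i$ are independent of $\Sigma_t$, and each $V_i$ has at most $N^m$ values. By (R1), Lemma 2 applies with $b=m\log N$. Take the resulting $s$ and $\Omega$, and rename $Y_s$ as $(Q,V)$. Note that $Q$ is independent of $(\Omega,z)$.

Let $\mathbf R$ be the law of $(\Omega,Q,V,z,K)$, and let $w_\Omega(\cdot\mid z)$ be the conditional law of $K$ given $(z,\Omega)$. Define a second law $\mathbf R'$ as follows. Keep the law of $(\Omega,Q,V)$, draw $z$ independently from $P$, and draw $K$ from $w_\Omega(\cdot\mid z)$. Then
$$D(\mathbf R\|\mathbf R')=I(z;\Omega,Q,V)+I(K;Q,V\mid z,\Omega)\le\kappa:=3\sqrt{m/\nu}\,\log N.\tag{3}$$

*Step 3: changing the law of $z$.* Multiply both laws by $\ell=\ell_Q(z)$. This gives probability measures $\ell\mathbf R$ and $\ell\mathbf R'$, and under the first of them $(Q,V,K)$ has law $\mathbf L$. If $r$ and $r'$ are densities of $\mathbf R$ and $\mathbf R'$, the Cauchy–Schwarz inequality gives
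$$\mathrm{TV}(\ell\mathbf R,\ell\mathbf R')\le\frac12\Bigl(\int\ell^2(\sqrt r+\sqrt{r'})^2\Bigr)^{1/2}\Bigl(\int(\sqrt r-\sqrt{r'})^2\Bigr)^{1/2}\le\sqrt{B\kappa}.$$

*Step 4: restoring uniformity.* Let $a(k)=\int w_\Omega(k\mid z)\,P(dz)$, which is the law of $K$ given $\Omega$ under $\mathbf R'$. Under $\mathbf R$ the corresponding law is uniform, by (R2). So (3) implies
$$\mathbf E\sum_k\bigl(\sqrt{a(k)}-t^{-1/2}\bigr)^2\le\kappa.$$

When $K=k$, redraw it with probability $e(k)=\bigl(1-\frac1{t\,a(k)}\bigr)^+$ from the distribution proportional to $(1/t-a(\cdot))^+$. Call the result $K'$, and let $w'_\Omega$ be the resulting kernel from $z$ to $K'$. Its output law $Pw'_\Omega$ under $P$ is exactly uniform. Since $a(k)e(k)^2\le4(\sqrt{a(k)}-t^{-1/2})^2$, the probability of a redraw under $\ell\mathbf R'$ is
$$\mathbf E_{\mathbf R'}[\ell\,e(K)]\le2\sqrt{B\kappa}.$$

*Step 5: conclusion.* Under $\ell\mathbf R'$ the variables $\Omega$ and $Q\sim\pi$ are independent, and given $(\Omega,Q,V)$ the law of $K'$ is $Qw'_\Omega$. Hence
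$$\log t-H(K'\mid Q,V)\le\log t-H(K'\mid\Omega,Q,V)=\mathbf E\sum_Q\pi(Q)D(Qw'_\Omega\|Pw'_\Omega)\le\Gamma_\pi(N).$$
The last inequality holds because a kernel with $t\le N$ outputs is a mixture of partitions, and divergence is jointly convex.

By Steps 1, 3 and 4, this law of $(Q,V,K')$ differs from the original law of $(Q,V,K)$ by at most
$$\frac m2\sqrt{B/\nu}+3\sqrt{B\kappa}\le\varepsilon:=6\sqrt{B\log N}\,(m/\nu)^{1/4}.$$
Here we used $m\le\nu^{1/3}$ and $\log N\ge1$. The two conditional entropies then differ by at most $3\varepsilon\log N$. This is trivial if $\varepsilon\ge1/3$. Otherwise it follows from Lemma 3, because $h(\varepsilon)\le\varepsilon(1+\log(1/\varepsilon))$ and $\varepsilon\ge1/N$. Thus each term of (2) is at most $\Gamma_\pi(N)+3\varepsilon\log N$. ∎

### 3.3 Detection delay

Consider a sequence of problems indexed by $n\to\infty$, in which the change time $\nu\in\{n,\dots,2n\}$ is unknown. Everything except $B$ and $C$ may depend on $n$. Let $\beta$ be the smallest power at delay $m$ over these $\nu$ and over $Q\in\mathcal Q$.

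**Theorem 2.**

*(a) If $m\le n^{1/6}$, every conformal martingale satisfies*
$$\beta\le\frac{m\,\Gamma(3n)}{\log(n/m)}+o(1).$$

*(b) Suppose that $\ell_Q\le B$ for all $Q$, that $P$ has no atom heavier than $n^{-3}$, and that $m$ and $|\mathcal Q|$ are $n^{o(1)}$. If*
$$m\,\Gamma(\lfloor n^{1-\varepsilon}\rfloor)\ge(1+\varepsilon)\log n$$
*for a fixed $\varepsilon\in(0,1)$, there are conformal martingales with $\beta\to1$.*

Under these conditions the optimal delay lies, to first order, between $\log n/\Gamma(3n)$ and $\log n/\Gamma(n^{1-\varepsilon})$. This has the classical form, with $\Gamma$ in place of the divergence $D(Q\|P)$.

Part (a) uses a standard argument with disjoint windows (cf. Lai, 1998). In part (b) we assign the examples to positions fixed in advance, much as multivariate ranks do (Chernozhukov et al., 2017).

*Proof of Theorem 2(a).* Let $\mathbf P_0$ be the law of i.i.d. uniform p-values. The events $\{\nu<\tau\le\nu+m\}$, for $\nu=n+im$ with $0\le i\le n/m$, are disjoint. Their total $\mathbf P_0$-probability is at most $1/2$, and $\mathbf P_0(\tau>\nu)\ge1/2$. So one of these $\nu$ satisfies
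$$\mathbf P_0(\tau\le\nu+m\mid\tau>\nu)\le m/n.$$

For this $\nu$, Theorem 1 gives a $Q$ with $G(Q)\le m\Gamma(3n)+o(1)$, because $m^{5/4}n^{-1/4}\le n^{-1/24}$. By Section 2.3, the divergence between the laws of $(p_1,\dots,p_N)$ under $\mathbf P_{\nu,Q}$ and $\mathbf P_0$ is still $G(Q)$ after conditioning both on $\tau>\nu$. Data processing applied to the event $\{\tau\le N\}$ gives $G(Q)\ge\beta\log(n/m)-\log2$. ∎

*Proof of Theorem 2(b).* Put $M=\lfloor n^{1-\varepsilon}\rfloor$, $\gamma=\Gamma(M)$, $\eta=\varepsilon/8$ and $T=\lfloor\eta m\rfloor$. Since $\gamma\le\log B$, we have $m\to\infty$.

*The partitions.* There is a finitely supported random partition $c$ into $M$ cells with $\mathbf ED_c(Q)>(1-\eta)\gamma$ for all $Q$. Otherwise a hyperplane would separate the convex hull of the vectors $(D_c(Q))_{Q\in\mathcal Q}$ from the corresponding open orthant, and would give a $\pi$ with $\Gamma_\pi(M)\le(1-\eta)\gamma$.

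Draw independent copies $c_1,\dots,c_T$. By the Chernoff bound, the inequality $\sum_{t\le T}D_{c_t}(Q)\ge(1-\eta)^2T\gamma$ fails for a given $Q$ with probability at most
$$\exp\Bigl(-\frac{\eta^2(1-\eta)T\gamma}{2\log B}\Bigr).$$
This is bounded by a fixed negative power of $n$. So we can fix partitions for which the inequality holds for all $Q$. Extend them periodically to all times $t$. Then, for all $\nu$ and $Q$,
$$\mu:=\sum_{t=\nu+1}^{N}D_{c_t}(Q)\ge(1-\eta)^3m\gamma\ge(1+\varepsilon/4)\log n.$$

*The nonconformity measure.* At time $t$ let $q_a=P(c_t=a)$. Reserve disjoint subsets of $\{1,\dots,t\}$ for the cells, giving $\lfloor tq_a\rfloor$ ranks to cell $a$.

Suppose that the elements of $\Sigma_t$ are distinct. Using a fixed Borel ordering of $\mathbf Z$, place the elements of each cell on its reserved ranks until either run out. Place the leftover elements on the vacant ranks, again in order. Give the element on rank $k$ the score $-k$, so that $K_t$ is the rank on which $z_t$ is placed. If the elements are not distinct, give them all the score $0$.

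Under $\mathbf P_{\nu,Q}$ the first $N$ examples are distinct except with probability $O(1/n)$. If $z_1,\dots,z_t$ were i.i.d. from $P$, with $n_a$ of them in cell $a$, then by symmetry $z_t$ would be left over with probability at most
$$\frac1t\sum_a\mathbf E(n_a-\lfloor tq_a\rfloor)^+\le\frac1t\sum_a(\sqrt{tq_a}+1)\le\sqrt{\frac Mt}+\frac Mt\le2n^{-\varepsilon/2}$$
for $t\ge n$. Drawing $z_t$ from $Q$ multiplies this by at most $B$. The earlier post-change examples add at most $\frac m2\sqrt{B/n}$, by Lemma 1. Summing over the $m=n^{o(1)}$ steps shows that, with probability tending to one, every $K_t$ with $\nu<t\le N$ is reserved for the cell of $z_t$.

*The bets.* Let $g_{t,Q}(a)=Q(c_t=a)/q_a$ for $q_a>0$. Consider the function of $p$ that equals $g_{t,Q}(a)$ when $\lceil tp\rceil$ is reserved for $a$, and is zero elsewhere. Its integral is at most one. Add a non-negative constant to obtain a betting function $f_{t,Q}$. The process
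$$S_t=\frac1{(n+1)|\mathcal Q|}\sum_{k=n}^{2n}\sum_{Q\in\mathcal Q}\prod_{k<i\le t}f_{i,Q}(p_i)$$
is an average of conformal martingales on the same p-values, so it is a conformal martingale.

Under $\mathbf P_{\nu,Q}$ the sum $X=\sum_{t=\nu+1}^N\log g_{t,Q}(c_t(z_t))$ has independent terms and mean $\mu$. Its variance is $O(\mu)$, since $x\log^2x$ is at most a constant times $x\log x-x+1$ on $[0,B]$. By Chebyshev's inequality, $X\ge(1+\varepsilon/8)\log n$ with probability tending to one. When this holds and the ranks are reserved correctly,
$$S_N\ge\frac{n^{1+\varepsilon/8}}{(n+1)|\mathcal Q|}\ge C$$
for large $n$. All estimates are uniform in $\nu$ and $Q$. Conditioning on $\tau>\nu$ at most doubles the probability of failure. ∎

## 4 High dimensional data

We now take $\mathbf Z=\{-1,1\}^d$ and let one feature change its mean.

### 4.1 Late changes

Let $P$ be uniform and fix $\delta\in(0,1]$. Let $\mathcal Q$ consist of the $2d$ distributions $Q_{j,s}$ with densities $1+s\delta x_j$, where $j\le d$ and $s=\pm1$. For $\delta=1$, one feature gets stuck at a constant value.

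**Theorem 3.** *For all $d$ and all $m\le n^{1/6}$, every conformal martingale has $\beta\le\frac65\,\delta^2m/d+o(1)$. If $d/\log n\to\infty$ and $d=n^{o(1)}$, then for each fixed $\varepsilon\in(0,1)$:*

- *at delay $\lfloor(1-\varepsilon)d/\delta^2\rfloor$, every conformal martingale has $\beta\le1-\varepsilon+o(1)$;*
- *at delay $\lceil(1+\varepsilon)d/\delta^2\rceil$, there are conformal martingales with $\beta\to1$.*

So the best conformal martingale needs about $d$ examples to notice reliably that one of $d$ features has stopped varying. The proof is a computation of $\Gamma$ by standard arguments of information theory.

**Lemma 4.** *For this family $\Gamma(M)\le\delta^2(\log M)/d$. The two sides are asymptotically equal if $d\to\infty$, $\log d=o(\log M)$ and $\log M=o(d)$.*

*Proof of Lemma 4.* Let
$$\psi(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$
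The series shows that $\psi(u)\ge u^2/2$ and $\psi(\delta u)\le\delta^2\psi(u)$. For $x\sim P$ and a partition $c$, put $a_j=\mathbf E(x_j\mid c(x))$. Then
$$\frac1{2d}\sum_{j,s}D_c(Q_{j,s})=\frac1d\sum_j\mathbf E\psi(\delta a_j).\tag{4}$$
Since $\mathbf E\psi(a_j)=I(x_j;c(x))$, the upper bound follows from (1).

For the lower bound, let $\rho\ge0$ be the largest number of the form $1-2k/d$, $k\in\{0,\dots,d\}$, with $d(d+1)e^{d\psi(\rho)}\le M$. Our assumptions give $\rho^2\sim2(\log M)/d$. For a fixed $x$, a uniformly random $y\in\mathbf Z$ satisfies $\langle x,y\rangle\ge\rho d$ with probability at least
$$2^{-d}\binom dk\ge\frac{e^{-d\psi(\rho)}}{d+1}\ge\frac dM.$$
Since $2^de^{-d}<1$, some $M$ vectors $y_1,\dots,y_M$ contain such a $y$ for every $x$. Let $c(x)$ be its index. Then
$$\sum_j\mathbf E|a_j|\ge\mathbf E\langle x,y_{c(x)}\rangle\ge\rho d,$$
so (4) is at least $\delta^2\rho^2/2$. Composing $c$ with a uniformly random signed permutation of the features makes the expected divergence equal to (4) for every $Q_{j,s}$. Hence $\Gamma_\pi(M)\ge\delta^2\rho^2/2$ for every $\pi$. ∎

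*Proof of Theorem 3.* Take $B=2$. Both upper bounds on $\beta$ follow from Theorem 2(a) and Lemma 4. For the last statement apply Theorem 2(b) with $\varepsilon/4$ in place of $\varepsilon$. Its conditions hold for large $n$ by Lemma 4, because $2^{-d}\le n^{-3}$ and $(1+\varepsilon)(1-\varepsilon/4)>1+\varepsilon/4$. ∎

Theorem 2(a) applies equally to other families. We give two.

**Gaussian features.** Let $P$ be standard Gaussian on $\mathbb R^d$. Let $Q_j$, with density $\ell_j$, shift coordinate $j$ by a fixed amount. Splitting $\ell_j$ at a level $b$ and using Pinsker's inequality gives
$$D_c(Q_j)\le\operatorname{Var}\mathbf E(\ell_j\mid c)\le b^2I(x_j;c(x))+2\,\mathbf E\bigl((\ell_j-b)^+\bigr)^2.$$
For $b=d^{\varepsilon}$ the last term is $o(1/d)$, since $\ell_j$ has all moments. Hence $\Gamma(M)\le(d^{2\varepsilon}\log M+1)/d$ for large $d$. If $d\to\infty$ and $d\le n^{1/6}$, every conformal martingale has $\beta\to0$ at delay $\lfloor d^{1-3\varepsilon}\rfloor$.

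**Interactions.** On the cube, let $\mathcal Q$ consist of the densities $1+\delta\prod_{j\in F}x_j$ for non-empty sets $F$. These products are orthonormal, and conditioning on $c$ is a projection of rank at most $M$. So the first inequality of the last display gives $\Gamma(M)\le M/(2^d-1)$. For $n=\lfloor2^{d/2}\rfloor$, every conformal martingale has $\beta\to0$ at delay $\lfloor n^{1/6}\rfloor$, which is exponential in $d$.

### 4.2 Changes at an arbitrary time

Theorem 1 needs the new examples to be a small part of the multiset. When the feature means are unknown, a lower bound holds without this restriction.

**Theorem 4.** *Take any conformal martingale on $\{-1,1\}^d$ and any $\nu,m\ge1$. There are product distributions $P$ and $Q$ that differ in a single feature, whose mean changes by $1$ in absolute value, such that the power at delay $m$ is at most*
$$\frac1C+\frac{5m(1+\log N)}{\sqrt d}.$$

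The bound applies even when half of the examples, or nearly all of them, come after the change. The proof switches the change on one example at a time. It then divides the information in the ranks among the features, as in the direct sum arguments of Bar-Yossef et al. (2004).

*Proof.* Define an exchangeable law $\mathbf U$ as follows. Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $[0,1]$. Then draw all entries $z_{t,j}$ independently, with $z_{t,j}=1$ having probability $\xi_j$. Let $\mathbf Q_j$ be the same law, except that $\xi_j$ is replaced by $\xi_j+\frac12\bmod1$ after time $\nu$.

For $\nu\le t\le N$, let $\mathbf H_{j,t}$ draw $z_1,\dots,z_t$ from $\mathbf Q_j$ and the later examples from the conditional law of $\mathbf U$. On the first $N$ examples, $\mathbf H_{j,\nu}=\mathbf U$ and $\mathbf H_{j,N}=\mathbf Q_j$.

*One switch.* Fix $t>\nu$ and write $z_{<t}=(z_1,\dots,z_{t-1})$. Let $\mu_+$ and $\mu_-$ be the laws of $(K_t,\dots,K_N)$ under $\mathbf U$ given $z_{<t}$ and $z_{t,j}=\pm1$. Put $\Delta_{j,t}=\mathrm{TV}(\mu_+,\mu_-)$. By (R1) and the exchangeability of $\mathbf U$, this is a function of $\Sigma_{t-1}$.

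The measures $\mathbf H_{j,t-1}$ and $\mathbf H_{j,t}$ give the same law to $z_{<t}$. Given $z_{<t}$, they differ only in the probability that $z_{t,j}=1$, so under both the law of $(K_t,\dots,K_N)$ is a mixture of $\mu_+$ and $\mu_-$. The earlier ranks are conditionally independent of the later ones. Hence the two laws of all $N$ ranks are within distance $\mathbf E_{\mathbf Q_j}\Delta_{j,t}$.

*Passing to $\mathbf U$.* Let $\sigma$ be the number of $i<t$ with $z_{i,j}=1$. Under both $\mathbf U$ and $\mathbf Q_j$, the other features are independent of feature $j$ and have the same exchangeable law. So the conditional expectation of $\Delta_{j,t}$ given feature $j$ is the same function of $\sigma$ in both cases.

Under $\mathbf U$, the count $\sigma$ is uniform on $\{0,\dots,t-1\}$. Under $\mathbf Q_j$, given $\xi_j=\xi$, it counts the successes in two groups of independent trials. Add one trial to the larger group, which then has at least $t/2$ members. Let $\phi(\xi)$ be the probability that the enlarged count exceeds $k$. On each half of $[0,1]$,
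$$\phi'(\xi)=\sum_i\Pr(\text{the trials other than }i\text{ give }k\text{ successes})\ge\frac t2\,\mathbf Q_j(\sigma=k\mid\xi).$$
Integrating over the two halves gives $\mathbf Q_j(\sigma=k)\le4/t$. Therefore
$$\mathbf E_{\mathbf Q_j}\Delta_{j,t}\le4\,\mathbf E_{\mathbf U}\Delta_{j,t}.$$

*Counting information.* Now work under $\mathbf U$, and let
$$I_{j,t}=I(z_{t,j};K_t,\dots,K_N\mid z_{<t}).$$
Given $z_{<t}$, the probability that $z_{t,j}=1$ is $r=(\sigma+1)/(t+1)$. Pinsker's inequality gives $I_{j,t}\ge2\,\mathbf E[r(1-r)\Delta_{j,t}^2]$. Also
$$\mathbf E\frac1{r(1-r)}=\frac{2(t+1)}t\sum_{i=1}^t\frac1i\le3(1+\log N).$$
By the Cauchy–Schwarz inequality, $\mathbf E\Delta_{j,t}\le\sqrt{\frac32(1+\log N)I_{j,t}}$.

The features of $z_t$ are independent given $z_{<t}$. So (1) and the chain rule give
$$\sum_{t=\nu+1}^N\sum_jI_{j,t}\le\sum_{t=\nu+1}^NI(z_t;K_{\nu+1},\dots,K_N\mid z_{<t})\le m\log N.$$
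Hence the distance between the laws of the ranks under $\mathbf Q_j$ and $\mathbf U$, averaged over $j$, is at most
$$\frac4d\sqrt{\tfrac32(1+\log N)}\,\sqrt{md\cdot m\log N}\le\frac{5m(1+\log N)}{\sqrt d}.$$

Since $\mathbf U(\tau\le N)\le1/C$, the stated bound holds for $\mathbf Q_j(\tau\le N)$ for some $j$. It then holds for some value of $(\xi_1,\dots,\xi_d)$, which determines $P$ and $Q$. Conditioning on $\tau>\nu$ cannot increase the probability of $\{\tau\le N\}$. ∎

### 4.3 Plug-in scores

The lower bounds do not extend to all exchangeability martingales.

**Theorem 5.** *Let $\delta\in(0,1]$ and $L=\lceil4096\,\delta^{-2}\log(Cdn)\rceil$. There is an exchangeability martingale on $\{-1,1\}^d$ with the following property. If the means of some feature under $P$ and $Q$ differ by at least $\delta$, and $100L/\delta\le\nu\le2n$, then its power at delay $5L$ is at least $1-2/n$.*

Fix $\delta$. For $n=d^6$ this martingale has delay $O(\log d)$, while conformal martingales need order $d$. Applied to the $2^d-1$ products of features, it detects the interactions of Section 4.1 with delay $O(d)$. It also separates the two classes for early changes: for $\nu=n$ a large constant multiple of $\log d$, its delay is $O(\log d)$, while Theorem 4 requires order $\sqrt d/\log d$.

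The construction learns the scores from half of the examples, taken in their time order. Its ingredients are familiar: a separate training sample (Volkhonskiy et al., 2017) and a test function learned from the past (Shekhar and Ramdas, 2024).

*Proof.* Put $u_i=z_{2i-1}$ and $v_i=z_{2i}$. For $i>L$ choose the feature $j_i$ and the sign $s_i$ that maximise
$$s\Bigl(\frac1L\sum_{l=i-L+1}^iu_{l,j}-\frac1L\sum_{l=1}^Lu_{l,j}\Bigr),$$
breaking ties in a fixed way. For $i\le L$ put $j_i=s_i=1$. Let $p_i$ be the conformal p-value of $v_i$ among $v_1,\dots,v_i$, with scores $\alpha_l=s_iv_{l,j_i}$. With $\lambda=\delta/32$, define
$$S_{2i}=S_{2i+1}=\frac1{2n}\sum_{a=1}^{2n}\prod_{a<l\le i}\bigl(1+\lambda(1-2p_l)\bigr).$$

If the data are exchangeable, then given all the $u_l$ the sequence $v_1,v_2,\dots$ is exchangeable, and the scores come from a nonconformity measure. So the $p_i$ are i.i.d. uniform, and $S$ is an exchangeability martingale.

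Now consider $\mathbf P_{\nu,Q}$. Put $k=\lfloor\nu/2\rfloor\ge48L/\delta$ and $a=k+L+1\le2n$, and look at the steps $a<i\le a+L$. The $L+1$ windows of training examples used at these steps each lie on one side of the change, and so does the window $v_1,\dots,v_k$. By Hoeffding's inequality, all feature averages in these windows are within $\delta/8$ of their means, except with probability $2d(L+2)e^{-L\delta^2/128}$.

On this event, the mean of $s_ix_{j_i}$ under $Q$ exceeds its mean under $P$ by at least $\delta/2$. Let $\bar\alpha$ be the average of the $i$ scores at step $i$. It differs from the average of the first $k$ scores by at most $2(2L+1)/k\le\delta/8$, and so from the mean under $P$ by at most $\delta/4$. Averaging $1-2p_i$ over $\theta_i$ gives $(\alpha_i-\bar\alpha)/2$. Hence, given all the $u_l$ and the earlier steps, $1-2p_i$ has expectation at least $\delta/8$.

By the Azuma–Hoeffding inequality, these $L$ terms sum to at least $L\delta/16$, except with probability $e^{-L\delta^2/512}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the logarithm of the product with index $a$ is then at least
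$$\lambda L\delta/16-L\lambda^2=L\delta^2/1024\ge\log(2nC).$$
So the alarm is raised by time $2(a+L)\le\nu+5L$. The two exceptional probabilities sum to at most $1/n$, and conditioning on $\tau>\nu$ at most doubles this. ∎

## 5 Discussion and conclusions

We have shown that, shortly after a change, conformal testing amounts to testing with a histogram whose number of cells is roughly the number of past examples. This is harmless when one such histogram resolves all the changes of interest. In high dimension it does not, and the dependence of the delay on the number of features becomes linear instead of logarithmic.

Fedorova et al. (2012) ended by asking whether Bayesian betting could improve on plug-in betting. Whatever it gains, it obeys the same bounds, because the information is lost before the betting starts. Theorem 5 shows that the logarithmic delay returns once the scores may learn from the order of some of the examples.

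**Remark.** The lower bounds concern a single stream of conformal p-values. They do not apply to running one martingale per feature with a Bonferroni correction, or to scores that receive earlier p-values as input.

Two questions remain open. For early changes we have only the lower bound of Theorem 4, and do not determine the optimal conformal delay. The error term of Theorem 1 is small only for very long sequences, so a sharper one would be needed to obtain numerical bounds for datasets of ordinary size.

## References

Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Inference under information constraints I: lower bounds from chi-square contraction. *IEEE Transactions on Information Theory* 66.

Alhejji, M. A. and Smith, G. (2020). A tight uniform continuity bound for equivocation. *Proceedings of ISIT*. arXiv:1909.00787.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68.

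Bhattacharyya, S. and Ramdas, A. (2026). Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179.

Brandão, F. G. S. L. and Harrow, A. W. (2013). Quantum de Finetti theorems under local measurements with applications. *Proceedings of STOC*.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics* 45.

Fedorova, V., Gammerman, A., Nouretdinov, I. and Vovk, V. (2012). Plug-in martingales for testing exchangeability on-line. *Proceedings of ICML*. arXiv:1204.3251.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory* 44.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems* 27.

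Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory* 70.

Szabadváry, J. H. (2026a). Conformal blindness: a note on $A$-cryptic change-points. arXiv:2601.01147.

Szabadváry, J. H. (2026b). Information-geometric blind spots of conformal test martingales. arXiv:2610.23131.

Volkhonskiy, D., Burnaev, E., Nouretdinov, I., Gammerman, A. and Vovk, V. (2017). Inductive conformal martingales for change-point detection. *Proceedings of COPA*.

Vovk, V. (2021). Testing randomness online. *Statistical Science* 36, 595–611.

Vovk, V. (2024). An optimality property of the Bayes–Kelly algorithm. arXiv:2402.03035.

Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. *Proceedings of ICML*.

Vovk, V., Nouretdinov, I. and Gammerman, A. (2024). Validity and efficiency of the conformal CUSUM procedure. arXiv:2412.03464.
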